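# Sharp Evaluation Bounds for Enclosing All Roots of Lipschitz Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Fletcher–Reeves projection method of Abubakar et al. approximates one root of a constrained monotone equation. Its authors contrast it with global solvers, which find all roots in a domain. We determine what such a global guarantee costs under their assumptions. Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, $n\ge2$, and let the feasible set be a ball of radius $R$ containing a root. The task is to enclose all feasible points with residual at most $\tau$ in a set containing no point with residual above $\tau+\varepsilon$. Put $Q=LR(\tau+\varepsilon)/\varepsilon^2$. For $\tau+\varepsilon\le LR/4$, every deterministic or randomized solver needs at least $(Q/576)^{(n-1)/2}$ evaluations of $F$ in the worst case. A deterministic derivative-free method uses at most $(AQ)^{(n-1)/2}$ evaluations, with $A$ an absolute constant and no logarithmic factor. Only evaluations are counted. We also treat strongly monotone equations and approximation in the Hausdorff distance.

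**Keywords:** monotone equations; convex constraints; global solvers; lower bounds; cutting planes

**MSC:** 65H10; 65Y20; 47H05; 52A27

## 1. Introduction

Let $n\ge2$ and let $E\subseteq\mathbb R^n$ be closed and convex. We study the problem

$$F(x)=0,\qquad x\in E, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

Every evaluation of $F$ gives a half-space $\{x:\langle F(z),x-z\rangle\le0\}$ containing all roots, and Solodov and Svaiter [1] based their projection method on this fact. Xiao and Zhu [2] and Papp and Rapajić [3] combined the method with conjugate gradient directions. Abubakar et al. [4] safeguarded a direction from [3] and obtained the modified Fletcher–Reeves method (MFRM), whose convergence theorem asserts $\liminf_k\|F(x_k)\|=0$. The cost of finding one approximate solution of a monotone problem has been studied extensively; see [5–7].

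In [4], MFRM is described as a local method, in contrast with subdivision solvers such as [8,9], which locate all roots in a domain. Since the solution set of (1) is convex, one may hope to make MFRM global at modest cost, for example by restarting it and keeping its half-spaces. To examine this, put

$$E_\tau=\{x\in E:\|F(x)\|\le\tau\},\qquad \tau\ge0 .$$

Thus $E_0$ is the solution set, and $E_\tau$ consists of the feasible points accepted by the stopping test of MFRM with tolerance $\tau$. We ask how many evaluations are needed to produce a set $S$ with

$$E_\tau\subseteq S\subseteq E_{\tau+\varepsilon}. \tag{2}$$

For $\tau>0$, the set $E_\tau$ need not be convex. If $E=\mathbb R^2$ and $F$ is the projection onto $[-1,1]^2$, then $E_1$ contains $(2,0)$ and $(0,2)$ but not $(1,1)$.

The closest earlier work is of two kinds. Dudley [10] and Bronshtein and Ivanov [11] approximated convex bodies to accuracy $\delta$ by polytopes with $O(\delta^{-(n-1)/2})$ facets or vertices, and Kamenev [12] studied adaptive constructions. These use projections onto the body or its support function, which an evaluation of $F$ does not supply. Simulating each such call by a separate cutting-plane run adds a logarithmic factor and does not address the nonconvex sets $E_\tau$. Without convexity, Bachoc et al. [13] showed that approximating a level set of a Lipschitz function takes order $\varepsilon^{-n}$ evaluations in fixed dimension. Their upper bound applies to $\|F\|$, and we know of no better general bound for (2).

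We show that, when $E$ is a ball of radius $R$ containing a root and $\tau+\varepsilon\le LR/4$, the least worst-case number $N$ of evaluations satisfies

$$\Big(\frac Q{576}\Big)^{(n-1)/2}\le N\le (AQ)^{(n-1)/2},\qquad Q=\frac{LR(\tau+\varepsilon)}{\varepsilon^2}, \tag{3}$$

with $A$ an absolute constant. In fixed dimension, the order is $(LR/\varepsilon)^{(n-1)/2}$ for $0\le\tau\le\varepsilon$, and it rises to $(LR/\varepsilon)^{n-1}$ when $\tau$ is comparable to $LR$. The lower bound allows randomization and derivatives. At $\tau=0$ it amounts to the classical argument of hiding a cap of a ball. The main contributions are the dependence on $\tau$ and the matching method, which needs no error bound and no interior point of the solution set.

Section 2 presents the method and Section 3 analyzes it. Section 4 constructs the problems that give the lower bounds.

## 2. Algorithm

Norms are Euclidean, $B_r$ is the closed ball of radius $r$ about the origin, and $P_D$ is the projection onto a closed convex set $D$. A convex body is a compact convex set with nonempty interior. The letter $A$ denotes an absolute constant whose value may change. The assumptions are those of [4]:

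- $(C_1)$ The solution set $E'=E_0$ is nonempty.
- $(C_2)$ $F$ is monotone on $\mathbb R^n$.
- $(C_3)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.

**Definition 1.** *A set satisfying (2) is a $(\tau,\varepsilon)$-enclosure. A solver is given $E$, the constants of the problem class and the required accuracy. It evaluates $F$ at adaptively chosen points of $\mathbb R^n$ and outputs a set. Its cost is its worst-case number of evaluations. A randomized solver must be correct with probability at least $2/3$ for each mapping in the class.*

We need three standard facts about convex bodies.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be a convex body with centroid $g$. Let $\ell\ne0$ be a linear functional and $H=\max_K\ell-\ell(g)$.*

1. *The sets $K\cap\{\ell\ge\ell(g)\}$ and $K\cap\{\ell\ge\ell(g)+H/n\}$ have volumes at least $\operatorname{vol}K/\mathrm e$ and $\operatorname{vol}K/11$, respectively.*
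2. *$\ell(g)-\min_K\ell\le nH$.*
3. *A simplex of largest volume in $K$ has volume at least $n^{-n}\operatorname{vol}K$.*

**Proof.** The first bound in statement 1 is Grünbaum's inequality [14]. The homothety of ratio $1-1/n$ centered at a maximizer of $\ell$ maps the first set into the second, and $(1-1/n)^n/\mathrm e\ge1/(4\mathrm e)>1/11$. Statement 2 is the Minkowski–Radon inequality [15, Section 2.3]. For statement 3, every point of $K$ has barycentric coordinates at most $1$ with respect to a largest simplex $T$. Hence $K$ lies in a translate of $-nT$. □

**Definition 2.** *Let $Z$ be the set of points at which $F$ has been evaluated. A pair $(x,w)$ is compatible if*

$$\langle w-F(z),x-z\rangle\ge0\qquad\forall z\in Z .$$

*Put $S_\tau=\{x\in E:(x,w)\text{ is compatible for some }w\text{ with }\|w\|\le\tau\}$.*

By $(C_2)$, every pair $(x,F(x))$ is compatible, so $E_\tau\subseteq S_\tau$. The set $S_0$ is the intersection of $E$ with the half-spaces of [1]. For $\tau>0$, membership of a feasible point in $S_\tau$ is decided by a convex quadratic program in $w$. The problem is to choose $Z$.

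Suppose $E\subseteq B_R$. The method has three parameters: a convex body $C$ with $E\subseteq C\subseteq B_{2R}$, a level $c\in(0,LR]$, and an integer $J\ge0$. Let $Y=\{y:\|y\|=3R\}$. For $y\in Y$ and $x\in C$, define

$$u_y(x)=\frac{y-x}{\|y-x\|},\qquad G_y(x)=F(x)-c\,u_y(x).$$

For $0\le j\le J$, put

$$r_j=6R\,2^{-j},\qquad \eta_j=\frac{c\,r_j^2}{R}=36cR\,4^{-j}.$$

Let $Y_j$ be a maximal subset of $Y$ with pairwise distances greater than $r_j$. Every point of $Y$ is within $r_j$ of $Y_j$, and $Y_0$ is a single point. For $j\ge1$, assign to each $y\in Y_j$ a *parent* in $Y_{j-1}$ at distance at most $r_{j-1}$.

**Algorithm 1: Trim$(K,y,\eta)$.**

**Step 1.** Let $g$ be the centroid of $K$ and let $a_0,\dots,a_n$ be the vertices of a largest simplex in $K$. Evaluate $F$ at
$$v_i=g+\frac{a_i-g}{2n},\qquad i=0,\dots,n.$$

**Step 2.** If $\max_{x\in K}\langle G_y(v_i),x-g\rangle\le2n\eta$ for every $i$, return $K$.

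**Step 3.** Otherwise choose an $i$ for which the test fails. Replace $K$ by $\{x\in K:\langle G_y(v_i),x-v_i\rangle\le\eta\}$ and go to Step 1.

**Algorithm 2: Enclosure method.**

**Step 0.** For the point $y\in Y_0$, set $K_{0,y}=\operatorname{Trim}(C,y,\eta_0)$.

**Step 1.** For $j=1,\dots,J$ and each $y\in Y_j$ with parent $y'$, set $K_{j,y}=\operatorname{Trim}(K_{j-1,y'},y,\eta_j)$.

**Step 2.** For each $y\in Y_J$, start from $K=K_{J,y}$ and repeat the following $m_0=\lceil3n\ln(8n^4)\rceil$ times: evaluate $F$ at the centroid $g$ of $K$, and replace $K$ by $\{x\in K:\langle G_y(g),x-g\rangle\le0\}$.

**Step 3.** Let $Z\subset C$ be the set of all evaluation points and output $S_\tau$.

**Remark 1.** A zero of $G_y$ satisfies $F(x)+\alpha(x-y)=0$ for some $\alpha>0$, together with $\|F(x)\|=c$. It is therefore a regularized solution selected by a discrepancy principle [16]. Letting $y$ range over a net on a surrounding sphere is Dudley's idea [10], with these points in place of nearest points. The volume arguments below follow the usual analysis of cutting-plane methods for monotone problems [5]. Algorithm 1 passes to the children of $y$ a body on which their work is independent of the accuracy, and this removes the logarithmic factor.

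## 3. Convergence Analysis

In this section $(C_1)$–$(C_3)$ hold and $E\subseteq B_R$. We use the Hartman–Stampacchia theorem [17]: if $G$ is continuous on a nonempty compact convex set $K$, then some $x^\circ\in K$ satisfies $\langle G(x^\circ),z-x^\circ\rangle\ge0$ for all $z\in K$.

**Lemma 2.** *For $x,x'\in C$ and $y,y'\in Y$,*

$$\langle u_y(x)-u_{y'}(x'),x-x'\rangle\le\frac{\|y-y'\|^2}{4R}, \tag{4}$$

$$\langle G_y(x)-G_{y'}(x'),x-x'\rangle\ge-\frac{c\|y-y'\|^2}{4R}. \tag{5}$$

*In particular, each $G_y$ is monotone on $C$.*

**Proof.** Put $u=u_y(x)$ and $u'=u_{y'}(x')$. Then $x=y-tu$ and $x'=y'-t'u'$ with $t,t'\ge R$. Since $u$ and $u'$ are unit vectors,

$$\langle u-u',tu-t'u'\rangle=\tfrac12(t+t')\|u-u'\|^2\ge R\|u-u'\|^2 .$$

The left side of (4) is thus at most $\|u-u'\|\|y-y'\|-R\|u-u'\|^2$, which is at most $\|y-y'\|^2/(4R)$. Combining (4) with $(C_2)$ gives (5). □

**Definition 3.** *A convex body $K\subseteq C$ is $b$-tame for $y\in Y$ if it contains a convex body $\Delta$ with*

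$$\operatorname{vol}\Delta\ge(2n^2)^{-n}\operatorname{vol}K,\qquad \langle G_y(z),v-z\rangle\le b\quad\forall z\in K,\ v\in\Delta .$$

**Lemma 3.** *Let $K$ be $b$-tame for $y$, where $b\ge\eta>0$. Then $\operatorname{Trim}(K,y,\eta)$ stops after at most $11n\ln(2n^2b/\eta)$ executions of Step 3. For every $y'\in Y$, the returned body is $b'$-tame for $y'$, where*

$$b'=3n^2\eta+\frac{c\|y-y'\|^2}{4R}.$$

**Proof.** Consider an execution of Step 3. Let $\ell=\langle G_y(v_i),\cdot\rangle$, and let $H$ be as in Lemma 1 for the current body. Then $H>2n\eta$ and $\ell(v_i)\le\ell(g)+H/(2n)$, so

$$\ell(v_i)+\eta<\ell(g)+H/n .$$

By Lemma 1, the cut multiplies the volume by at most $10/11$.

Let $K$ now denote the input body and let $\Delta$ be as in Definition 3. The Hartman–Stampacchia theorem and the monotonicity of $G_y$ give $x^\circ\in K$ with $\langle G_y(z),x^\circ-z\rangle\le0$ for all $z\in K$. Every point $x$ of the set

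$$x^\circ+\frac\eta b(\Delta-x^\circ)\subseteq K$$

therefore satisfies $\langle G_y(z),x-z\rangle\le\eta$ for all $z\in K$. This set survives every cut. After $k$ cuts we must have $(10/11)^k\ge(\eta/(2n^2b))^n$, which proves the first assertion.

Let $\widehat K$ be the returned body and let $v_0,\dots,v_n$ be the last evaluation points. By Lemma 1, their convex hull $\widehat\Delta$ has volume at least $(2n^2)^{-n}\operatorname{vol}\widehat K$. Put $H_i=\max_{x\in\widehat K}\langle G_y(v_i),x-g\rangle$, so that $H_i\le2n\eta$. For $z\in\widehat K$, statement 2 of Lemma 1 gives

$$\langle G_y(v_i),v_i-z\rangle\le\frac{H_i}{2n}+nH_i\le3n^2\eta .$$

This also holds trivially if $G_y(v_i)=0$. By (5), $\langle G_{y'}(z),v_i-z\rangle\le b'$. The left side is affine in $v_i$, so the bound extends to $\widehat\Delta$. □

**Lemma 4.** *Algorithm 2 terminates and uses at most*

$$An^2\ln\frac{LR}{c}+(A\,2^J)^{n-1} \tag{6}$$

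*evaluations.*

**Proof.** By $(C_1)$ and $(C_3)$, $\|F\|\le3LR$ on $C$, and so $\|G_y\|\le4LR$ there. The diameter of $C$ is at most $4R$. Taking $\Delta=C$ shows that $C$ is $b$-tame for every $y$, with $b=36LR^2=\eta_0LR/c\ge\eta_0$. By Lemma 3, Step 0 uses at most

$$(n+1)\big(1+11n\ln(2n^2LR/c)\big)$$

evaluations.

Let $j\ge1$ and let $y\in Y_j$ have parent $y'$. Then $\|y-y'\|\le2r_j$. By induction and Lemma 3, $K_{j-1,y'}$ is $b$-tame for $y$ with

$$b=3n^2\eta_{j-1}+\eta_j\le13n^2\eta_j .$$

Each call in Step 1 therefore uses at most $(n+1)(1+11n\ln(26n^4))\le An^3$ evaluations. Step 2 uses $m_0\le An^2$ evaluations for each point of $Y_J$.

The balls of radius $r_j/2$ about the points of $Y_j$ are disjoint and lie between the spheres of radii $3R(1\pm2^{-j})$. Comparing volumes gives

$$|Y_j|\le2^{jn}\big[(1+2^{-j})^n-(1-2^{-j})^n\big]\le2n\,2^{(j+1)(n-1)} .$$

Hence $\sum_{j\le J}|Y_j|\le4n\,2^{(J+1)(n-1)}$. Since $n\ge2$, the polynomial factors in $n$ can be absorbed into $A^{n-1}$, and (6) follows. □

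The next lemma says that two compatible pairs on opposite sides of the level $c$ can violate monotonicity only slightly.

**Lemma 5.** *Let $Z$ be generated by Algorithm 2. Let $(x_1,w_1)$ and $(x_2,w_2)$ be compatible, with $x_1,x_2\in C$. If $\lambda\in[0,1]$ and $\|(1-\lambda)w_1+\lambda w_2\|=c$, then*

$$\lambda(1-\lambda)\langle w_2-w_1,x_1-x_2\rangle<2\eta_J. \tag{7}$$

**Proof.** Suppose (7) fails, and put $(\bar x,\bar w)=(1-\lambda)(x_1,w_1)+\lambda(x_2,w_2)$. We use the identity behind the transportation formula of Burachik et al. [18]:

$$\begin{aligned}\langle\bar w-F(z),\bar x-z\rangle={}&(1-\lambda)\langle w_1-F(z),x_1-z\rangle+\lambda\langle w_2-F(z),x_2-z\rangle\\&+\lambda(1-\lambda)\langle w_2-w_1,x_1-x_2\rangle .\end{aligned}$$

It gives

$$\langle\bar w-F(z),\bar x-z\rangle\ge2\eta_J\qquad\forall z\in Z. \tag{8}$$

The ray from $\bar x$ in the direction $\bar w$ meets $Y$ at a point $y$, and $\bar w=c\,u_y(\bar x)$. Choose $y_J\in Y_J$ within $r_J$ of $y$, and let $y_{J-1},\dots,y_0$ be its successive parents. Then $\|y-y_j\|\le r_j+\dots+r_J<2r_j$. By (4) and (8), for all $z\in Z$ and $0\le j\le J$,

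$$\langle G_{y_j}(z),\bar x-z\rangle=\langle F(z)-\bar w,\bar x-z\rangle+c\langle u_y(\bar x)-u_{y_j}(z),\bar x-z\rangle\le\eta_j-2\eta_J. \tag{9}$$

Thus $\bar x$ survives all cuts in the calls to Algorithm 1 along this chain, and $\bar x\in K_{J,y_J}$.

By Lemma 3, $K_{J,y_J}$ is $3n^2\eta_J$-tame for $y_J$. Let $\Delta$ be the corresponding body and put $t=1/(4n^2)$. Let $z$ be any centroid used for $y_J$ in Step 2. By (9) with $j=J$, every $x\in\bar x+t(\Delta-\bar x)$ satisfies

$$\langle G_{y_J}(z),x-z\rangle\le-(1-t)\eta_J+3n^2t\,\eta_J<0 .$$

So a set of volume at least $(8n^4)^{-n}\operatorname{vol}K_{J,y_J}$ survives Step 2. The strict inequality also shows that $G_{y_J}(z)\ne0$. By Lemma 1, each of the $m_0$ cuts multiplies the volume by at most $1-1/\mathrm e<\mathrm e^{-1/3}$. The final volume is then less than $(8n^4)^{-n}\operatorname{vol}K_{J,y_J}$, a contradiction. □

**Theorem 1.** *Let $n\ge2$, let $(C_1)$–$(C_3)$ hold and let $E\subseteq B_R$. Let $\tau\ge0$, $\varepsilon>0$ and $\tau+\varepsilon\le LR$, and define $Q$ as in (3). Take $C=B_{2R}$, $c=\tau+\varepsilon/4$, and the least $J$ with $4^J\ge3456\,Q$. Then Algorithm 2 outputs a $(\tau,\varepsilon)$-enclosure after at most $(AQ)^{(n-1)/2}$ evaluations.*

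**Proof.** We already know that $E_\tau\subseteq S_\tau$. Suppose that $x_1\in S_\tau$ and $\|F(x_1)\|>\tau+\varepsilon$. Choose a compatible pair $(x_1,w_1)$ with $\|w_1\|\le\tau$, and put

$$d=F(x_1)-w_1,\qquad x_2=x_1-\frac{\varepsilon}{2L}\frac d{\|d\|},\qquad w_2=F(x_2).$$

Here $\|d\|>\varepsilon$ and $x_2\in C$. The pair $(x_2,w_2)$ is compatible, and $\|w_2-F(x_1)\|\le\varepsilon/2$. Hence $\|w_2-w_1\|\le\frac32\|d\|$ and

$$\langle w_2-w_1,x_1-x_2\rangle\ge\frac\varepsilon{2L}\Big(\|d\|-\frac\varepsilon2\Big)\ge\frac{\varepsilon\|d\|}{4L}\ge\frac{\varepsilon\|w_2-w_1\|}{6L}. \tag{10}$$

Moreover, $\|w_1\|\le c-\varepsilon/4$ and $\|w_2\|\ge c+\varepsilon/4$. Choose $\lambda\in(0,1)$ with $\|(1-\lambda)w_1+\lambda w_2\|=c$. By the triangle inequality, both $\lambda\|w_2-w_1\|$ and $(1-\lambda)\|w_2-w_1\|$ are at least $\varepsilon/4$. One of $\lambda$ and $1-\lambda$ is at least $1/2$, so $\lambda(1-\lambda)\|w_2-w_1\|\ge\varepsilon/8$. With (10), this yields

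$$\lambda(1-\lambda)\langle w_2-w_1,x_1-x_2\rangle\ge\frac{\varepsilon^2}{48L}\ge72cR\,4^{-J}=2\eta_J,$$

contrary to Lemma 5. Hence $S_\tau\subseteq E_{\tau+\varepsilon}$.

Finally, $Q\ge1$, $2^J\le A\sqrt Q$ and $\ln(LR/c)\le\ln(4Q)\le2\sqrt Q$. The count follows from (6). □

The same algorithm approximates $E'$ in the Hausdorff distance. The conditioning of the equation then enters only through an additive logarithm.

**Theorem 2.** *Let $n\ge2$, let $(C_1)$–$(C_3)$ hold and let $E\subseteq B_R$. Suppose numbers $0<\delta\le R$ and $0<\varepsilon\le L\delta$ are given such that $\operatorname{dist}(x,E')\le\delta$ for all $x\in E_\varepsilon$. With suitable parameters, Algorithm 2 outputs a convex set $S_0\supseteq E'$ within Hausdorff distance $3\delta$ of $E'$, using at most*

$$(AR/\delta)^{(n-1)/2}+An^2\ln(LR/\varepsilon)$$

*evaluations.*

**Proof.** Put $h=\varepsilon/(2L)$. Take $C=E+B_h$, $c=\varepsilon h/(14R)$, and the least $J$ with $4^J\ge144R/\delta$. Since $LR/c=28(LR/\varepsilon)^2$, the count follows from (6).

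Let $x_1\in S_0$, so that $(x_1,0)$ is compatible. Define

$$W(z)=\frac{2c\,(x_1-z)}{\max\{\|x_1-z\|,\delta\}}.$$

Apply the Hartman–Stampacchia theorem to $F-W$ on $C$, and call the resulting point $x_2$. With $w_2=W(x_2)$ and $\nu=w_2-F(x_2)$, we have

$$\langle\nu,z-x_2\rangle\le0\qquad\forall z\in C. \tag{11}$$

By (11) and $(C_2)$, the pair $(x_2,w_2)$ is compatible.

Fix $x^*\in E'$. Maximizing (11) over $z\in x^*+B_h$ and using $(C_2)$ gives

$$h\|\nu\|\le\langle\nu,x_2-x^*\rangle\le\langle w_2,x_2-x^*\rangle\le6cR .$$

Since $h\le R/2$, we obtain $\|F(x_2)\|\le2c+6cR/h\le7cR/h=\varepsilon/2$. The point $P_E(x_2)$ is within $h$ of $x_2$, so it lies in $E_\varepsilon$. Therefore $\operatorname{dist}(x_2,E')\le\delta+h\le2\delta$.

If $\operatorname{dist}(x_1,E')>3\delta$, then $\|x_1-x_2\|>\delta$ and $\|w_2\|=2c$. Lemma 5 with $\lambda=1/2$ gives

$$\frac{c\delta}2<\frac14\langle w_2,x_1-x_2\rangle<2\eta_J\le\frac{c\delta}2,$$

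which is impossible. □

**Remark 2.** Suppose that $\operatorname{dist}(x,E')\le\kappa\|F(x)\|$ on $E$, with $\kappa\ge1/L$ known. Taking $\varepsilon=\delta/\kappa$ gives the cost $(AR/\delta)^{(n-1)/2}+An^2\ln(\kappa L)$. The dependence on $\kappa$ is paid once, in Step 0.

## 4. Test Problems and Lower Bounds

In this section an evaluation at $x$ may reveal $F$ on an arbitrarily small neighborhood of $x$, and hence all derivatives that exist there. We begin with a standard hiding argument.

**Lemma 6.** *Let $0<\theta\le1/2$. Suppose a problem class contains mappings $F_0$ and $F_e$, one for each unit vector $e$, with the following properties:*

1. *$F_e=F_0$ outside a closed set $\Gamma_e\subseteq\{x\ne0:\|x/\|x\|-e\|\le\theta\}$.*
2. *No output is correct for both $F_0$ and $F_e$.*

*Then every deterministic or randomized solver for the class has cost $N\ge(3\theta)^{-(n-1)}$.*

**Proof.** A cap of chordal radius $t\le1$ on the unit sphere has base radius at most $t$, and its convex hull lies in the half-ball erected on that base. By monotonicity of the surface area of convex bodies, the cap occupies a fraction at most $t^{n-1}/2$ of the sphere.

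Take a maximal set of unit vectors with pairwise distances greater than $2\theta$, and let $M$ be its size. The caps of chordal radius $2\theta$ about these vectors cover the sphere, so $M\ge2(2\theta)^{-(n-1)}$. The corresponding sets $\Gamma_e$ are disjoint.

Run the solver on $F_0$. One of these sets $\Gamma_e$ is visited with probability at most $N/M$. When it is not visited, the run on $F_e$ with the same random seed is identical, so at least one of the two runs fails. Thus $1-N/M\le2/3$, and

$$N\ge\tfrac23(2\theta)^{-(n-1)}\ge(3\theta)^{-(n-1)}.\qquad\square$$

For a convex function $\varphi:\mathbb R^n\to\mathbb R$, let $p_\varphi(x)$ be the minimizer of $\varphi(u)+\frac L2\|u-x\|^2$, and put $F_\varphi(x)=L(x-p_\varphi(x))$. By Moreau's results [19], $F_\varphi$ is the gradient of a convex function, is $L$-Lipschitz, and satisfies

$$F_\varphi(x)=w\iff w\in\partial\varphi(x-w/L). \tag{12}$$

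**Problem 1 (A hidden flat piece).** Put $\rho=R/2$ and $s=\tau+2\varepsilon$. For a unit vector $e$, define

$$\varphi_0(u)=\frac L2\max\{\|u\|-\rho,0\}^2,\qquad \ell_e(u)=s(\langle e,u\rangle-\rho)-\frac{s^2}{2L}+\frac{8\varepsilon^2}L,$$

and $\varphi_e=\max\{\varphi_0,\ell_e\}$. Let $F_0=F_{\varphi_0}$ and $F_e=F_{\varphi_e}$.

The function $\ell_e$ is a tangent plane of $\varphi_0$ with slope $se$, raised by $8\varepsilon^2/L$. The larger $s$ is, the narrower is the cone in which this plane rises above $\varphi_0$. This produces the dependence on $\tau$.

**Lemma 7.** *Let $Q\ge256$, $\theta=8/\sqrt Q$ and $x_e=(\rho+2\tau/L)e$. In Problem 1,*

$$F_0(x_e)=\tau e,\qquad F_e(x_e)=(\tau+2\varepsilon)e, \tag{13}$$

*and $F_e=F_0$ outside*

$$\Gamma_e=\{x:\|x\|\ge R/4,\ \|x/\|x\|-e\|\le\theta\}.$$

*In particular, $F_e(0)=F_0(0)=0$.*

**Proof.** By (12), $F_0(x)=\frac L2(x-P_{B_\rho}(x))$, which gives the first equality in (13). For the second, put $u=x_e-se/L=(\rho+(\tau-2\varepsilon)/L)e$. Substitution gives

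$$\ell_e(u)=\frac{(\tau-2\varepsilon)^2}{2L}\ge\varphi_0(u).$$

Hence $se\in\partial\varphi_e(u)$, and (12) yields $F_e(x_e)=se$.

Now let $u$ be any point with $\ell_e(u)\ge\varphi_0(u)$. Note that $8\varepsilon^2/(Ls)\le8R/Q$. The inequalities $\varphi_0(u)\ge s(\|u\|-\rho)-s^2/(2L)$ and $\varphi_0(u)\ge0$ give, respectively,

$$\|u\|-\langle e,u\rangle\le\frac{8R}Q,\qquad \langle e,u\rangle\ge\rho-\frac{8R}Q\ge\frac R4 .$$

Therefore $\|u\|\ge R/4$ and

$$\Big\|\frac u{\|u\|}-e\Big\|^2=\frac{2(\|u\|-\langle e,u\rangle)}{\|u\|}\le\frac{64}Q,$$

so $u\in\Gamma_e$.

The formula for $F_0$ shows that $p_{\varphi_0}(x)=tx$ for some $t\in(0,1]$. If $x\notin\Gamma_e$, then $p_{\varphi_0}(x)\notin\Gamma_e$, so $\varphi_e=\varphi_0$ at that point. Since $\varphi_e\ge\varphi_0$ everywhere, it follows that $p_{\varphi_e}(x)=p_{\varphi_0}(x)$, and $F_e(x)=F_0(x)$. □

**Theorem 3.** *Let $n\ge2$, and let $E$ be closed and convex and contain a ball of radius $R$. Let $\tau\ge0$, $\varepsilon>0$ and $\tau+\varepsilon\le LR/4$. Every deterministic or randomized solver that computes a $(\tau,\varepsilon)$-enclosure under $(C_1)$–$(C_3)$ has cost at least*

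$$\left(\frac{LR(\tau+\varepsilon)}{576\,\varepsilon^2}\right)^{(n-1)/2}.$$

*This remains true if $F$ is known to be the gradient of a convex function.*

**Proof.** Translate so that $B_R\subseteq E$. If $Q<256$, the asserted bound is less than one. At least one evaluation is needed, because no set is an enclosure for both $F(x)=0$ and $F(x)=Lx$.

If $Q\ge256$, use Problem 1. Its mappings satisfy $(C_1)$–$(C_3)$, and $x_e\in B_R$. By (13), every enclosure for $F_0$ contains $x_e$, and no enclosure for $F_e$ does. Apply Lemma 6 with $\theta=8/\sqrt Q$. □

Theorems 1 and 3 prove (3).

**Remark 3.** Theorem 3 covers MFRM with any restart rule and any processing of the collected values. Take $L=R=1$ and $\tau=0$. At the smallest dimension and the tolerance of the benchmark tests in [4], namely $n=1000$ and $\varepsilon=10^{-5}$, the bound exceeds $10^{1100}$. At the accuracy $10^{-16}$, also considered there, it exceeds $10^{13}$ already for $n=3$.

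### 4.1. Strongly Monotone Equations

For $\tau>0$, the difficulty persists when the root is unique and known.

**Corollary 1.** *Let $n\ge2$, $E=\mathbb R^n$, $0<\varepsilon\le\tau$ and $0<m\le L/2$. Consider the $L$-Lipschitz mappings with $F(0)=0$ and $\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2$ for all $x,y$. If $\Lambda=L\tau^2/(m\varepsilon^2)\ge3072$, the least cost of a $(\tau,\varepsilon)$-enclosure lies between $(\Lambda/6912)^{(n-1)/2}$ and $(A\Lambda)^{(n-1)/2}$.*

**Proof.** Strong monotonicity gives $E_\tau\subseteq B_{\tau/m}$. Theorem 1, applied with the feasible set $B_{2\tau/m}$, proves the upper bound, since then $Q\le4\Lambda$.

For the lower bound, put $\tau'=\tau/(2+8m/L)\ge\tau/6$. Build Problem 1 with $(L/2,\ \tau/m,\ \tau')$ in place of $(L,R,\tau)$, and add $mx$ to each mapping. The resulting mappings belong to the stated class, and the corresponding value of $Q$ is at least $\Lambda/12\ge256$. The test point is $x_e=(\tau/(2m)+4\tau'/L)e$. By (13), the two modified mappings take the values $\tau e$ and $(\tau+2\varepsilon)e$ there. Lemmas 6 and 7 complete the proof. □

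For $\varepsilon=\tau$, fixed $n$ and large $L/m$, the cost is thus of order $(L/m)^{(n-1)/2}$ at every tolerance.

### 4.2. Approximation in the Hausdorff Distance

The classical cap example shows that the first term in Theorem 2 cannot be reduced, apart from the value of $A$.

**Problem 2 (A hidden cap).** Let $D_0=B_R$ and $D_e=\{x\in B_R:\langle e,x\rangle\le R-3\delta\}$. Put $F_0(x)=L(x-P_{D_0}(x))$ and $F_e(x)=L(x-P_{D_e}(x))$.

**Corollary 2.** *Let $n\ge2$, $E=B_R$ and $0<\delta\le R/24$. Under $(C_1)$–$(C_3)$, approximating $E'$ within Hausdorff distance $\delta$ has cost at least $(R/(54\delta))^{(n-1)/2}$, even if $\operatorname{dist}(x,E')=\|F(x)\|/L$ for all $x$.*

**Proof.** The mappings of Problem 2 satisfy the assumptions. Their solution sets $D_0$ and $D_e$ are at Hausdorff distance at least $3\delta$, so no output is correct for both. The mappings agree outside the closed set

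$$\Gamma_e=\{x:\langle e,P_{B_R}(x)\rangle\ge R-3\delta\}.$$

On this set, $x\ne0$ and $\|x/\|x\|-e\|^2\le6\delta/R$. Apply Lemma 6 with $\theta=\sqrt{6\delta/R}$. □

## 5. Conclusions

Under the assumptions of [4], no method based on evaluations of $F$ can enclose all roots at a cost polynomial in the dimension and in $LR/\varepsilon$. On a ball, for $n\ge2$ and $\tau+\varepsilon\le LR/4$, the optimal cost $N$ of a $(\tau,\varepsilon)$-enclosure has $N^{2/(n-1)}$ within absolute constant factors of $LR(\tau+\varepsilon)/\varepsilon^2$. Randomization and derivatives do not change this order. For $\tau\le\varepsilon$, monotonicity lowers the exponent of $1/\varepsilon$ from $n$ to $(n-1)/2$, even though the set to be enclosed may be nonconvex.

The upper bounds concern evaluations only. Algorithm 2 uses exact centroids and largest simplices, and we make no claim about its arithmetic cost. We have not determined the best absolute constants or the optimal form of the additive term in Theorem 2.
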